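\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The cost of distinguishability under deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A minimal perfect hash function for $n$ random hash values can be stored in $\lg e\approx1.4427$ bits per element, while the reduced prefix tree analyzed by Duda takes about $2.33275$. The tree, however, can drop entries and shrink without access to the database, keeping track of how the other entries are renumbered. We prove that this ability has a price. If the stored string is determined by the current set, and entries can be removed knowing only their numbers, then every scheme needs on average at least $2n$ bits for all large $n$. For schemes which store a pruned copy of a fixed decision tree, with arbitrary tests and arities, the optimal cost averaged over $\lg n$ is exactly $3/2+\gamma\lg e\approx2.33275$ bits per element, so the reduced prefix tree is optimal among them. Even if the string may depend on history and a deletion is given the deleted value, the cost cannot stay below $\lg e+0.005$ bits per element while the set is halved.
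\end{abstract}

\section{Introduction}

A fixed function with $n$ values is injective on $n$ independent random elements with probability at most $n!/n^n$. So a description of such a function, fitted to a given set, needs asymptotically $\lg e\approx1.4427$ bits per element ($\lg\equiv\log_2$), and this amount is enough \cite{meh,fk,ht}. We will call such a description an \emph{index}. It gives every element its own entry, to which some information can be attached.

Duda \cite{duda} studied a natural index for hash values: the smallest prefix tree which separates them. After the directions of nodes with a single child are forgotten, which gives the PATRICIA tree \cite{mor}, its entropy is about $2.33275$ bits per element. He proposed this number as the cost of distinguishability, and asked for online methods with better use of memory.

For a set which never changes, the tree is $0.89$ bits per element above the optimum. But it can do something more. A person holding only the tree can cut off any of its leaves, and what remains is the tree of the smaller set, again with about $2.33275$ bits per element. Can a perfect hash function of optimal size do the same? If not, how much of the $0.89$ bits is necessary?\\

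Throughout, a deletion has no access to the remaining elements, and it must tell how their entries are renumbered, so that attached information can follow them. Insertions and running time are not restricted. We will obtain three answers.

First, the static optimum cannot be kept. For any scheme, if a random half of $2n$ elements is deleted, then before or after the deletions the index takes on average at least $\lg e+0.005$ bits per element, for large $n$ (Theorem \ref{t1}).

Second, call a scheme \emph{prunable} if its index is determined by the current set and entries can be removed knowing only their numbers. Every prunable scheme needs on average at least $2n$ bits for all large $n$ (Theorem \ref{t2}). This is the main result. It assumes nothing about the form of the index, and shows that over $60\%$ of the excess of the tree is unavoidable for such schemes.

Third, suppose that the index is obtained by pruning a fixed decision tree. Its tests may be arbitrary, biased, of any arity and different in every node. Then the smallest cost, averaged over the scale of $n$, is exactly Duda's constant $3/2+\gamma\lg e$, where $\gamma$ is Euler's constant (Theorem \ref{t3}).

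We do not determine the exact constant for all prunable schemes. It remains between $2$ and $2.33275$. Table \ref{tb} collects the bounds.

\section{Index with deletions}\label{s2}

Hash values are independent points of the space $\Omega$ of infinite bit sequences, with the uniform measure $\mu$. An index of $n$ values is a bit string which, together with $n$, determines a partition of $\Omega$ into $n$ numbered \emph{cells}, each containing exactly one of the values. All sets and maps are measurable. For each $n$ the strings form a prefix code, which costs only a logarithmic number of extra bits. Free shared randomness is allowed: we fix it, prove bounds which do not depend on it, and average.

In calculations entropy $H$ is measured in nats, so an index $M$ of average length $B$ bits has $H(M)\le B\ln2$. We will use the following standard fact. If $M$ is discrete, $X$ is any random object, and functions $g_m\ge0$ satisfy $\E g_m(X)\le1$ for every fixed $m$, then
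\begin{equation}\label{gibbs}
H(M)\ge \E\ln g_M(X).
\end{equation}
Indeed, with $P_m=\Pr(M=m)$ we have $\E[P_Mg_M(X)]\le\sum_mP_m\E g_m(X)\le1$, and Jensen's inequality gives (\ref{gibbs}).\\

Let $M$ be an index of $2n$ values, produced in any way. Number the values $x_1,\dots,x_{2n}$ in an independent random order and delete $x_{n+1},\dots,x_{2n}$. The new index $M'$, and the new cell corresponding to each surviving old cell, are computed from $M$ and the deleted values.

Write $A(x)$ and $A'(x)$ for the cells of $M$ and $M'$ containing $x$, and put
$$a(x)=2n\,\mu(A(x)),\qquad b(x)=2n\,\mu(A(x)\cap A'(x)).$$
A short $M$ will force $b\approx1$ for the survivors. A short $M'$ must make the survivors resemble the deleted values in the same new cell. These demands conflict, because some new cells contain too many values to hold all their old cells. To measure this we use the concave nondecreasing function
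$$\omega(b)=be^{1-b}\quad\textrm{for } b\le1,\qquad \omega(b)=1\quad\textrm{for } b\ge1 .$$

Let us start with $M$. Let $\pi$ tell which cell contains each $x_i$, so that $H(M,\pi)\le H(M)+\ln(2n)!$. A fixed value of $(M,\pi)$ determines the old cell $A_i$ of each $x_i$. Together with the deleted values, it also determines the new cells $A_i'$ for $i\le n$. The function
$$g=\prod_{i>n}\frac{[x_i\in A_i]}{\mu(A_i)}\ \prod_{i\le n}\frac{[x_i\in A_i\cap A_i']}{\mu(A_i\cap A_i')},$$
taken as $0$ where undefined, has expectation at most $1$: integrate over the survivors first. Here $[\cdot]$ is the indicator. By (\ref{gibbs}) and Stirling's formula,
$$H(M)\ge 2n-O(\ln n)-\E\sum_{i>n}\ln a(x_i)-\E\sum_{i\le n}\ln b(x_i).$$
By symmetry $\E a(x_i)=1$, so $\E\ln a(x_i)\le0$ and $\E b(x_i)\le1$. Since $\ln b\le\ln\omega(b)+b-1$, we get
\begin{equation}\label{old}
H(M)\ge 2n-O(\ln n)-\E\sum_{i\le n}\ln\omega(b(x_i)).
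\end{equation}

Now fix a possible value $m'$ of $M'$. Let its cells have measures $\beta_j/n$, where $\sum_j\beta_j=n$. Define $b$ from $M$ and this fixed $m'$, and let
$$W_{m'}=[x_1,\dots,x_n\textrm{ lie in different cells of }m']\prod_{i\le n}\omega(b(x_i)).$$
Let $K_j$ of the $2n$ values lie in the $j$-th cell. Their old cells are disjoint, so their numbers $b$ sum to at most $2\beta_j$. Given $M$ and the unordered values, the surviving half is uniformly random. By concavity of $\omega$, the conditional expectation of $W_{m'}$ is therefore at most
$$\binom{2n}{n}^{-1}\prod_jK_j\,\omega(2\beta_j/K_j),$$
and it is $0$ if some $K_j=0$. The counts have probability $(2n)!\prod_j(\beta_j/n)^{K_j}/K_j!$. Summing over them and dropping the condition $\sum_jK_j=2n$ gives
$$\E W_{m'}\le\frac{(n!)^2}{n^{2n}}\prod_j\beta_je^{\beta_j}\rho(\beta_j),\qquad
\rho(\beta):=\sum_{k\ge0}\frac{e^{-\beta}\beta^k}{k!}\,\omega\Big(\frac{2\beta}{k+1}\Big)\le1 .$$
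As $\sum_j\beta_j=n$, this is $O(n)\,e^{-n}\theta^n$, where $\theta:=\sup_\beta\beta e^{1-\beta}\rho(\beta)$.

Outside $[0.85,1.16]$ we have $\beta-1-\ln\beta>0.011$. Inside this range, keep the terms $k=2,3,4$ of $1-\rho$, bounding the probabilities at $\beta=0.85$ and $\omega$ at $\beta=1.16$:
$$1-\rho(\beta)\ge0.154\cdot0.029+0.043\cdot0.117+0.009\cdot0.206>0.011 .$$
So $\theta\le e^{-0.011}$. Applying (\ref{gibbs}) to the normalized functions $W_{m'}$, we get
\begin{equation}\label{new}
H(M')\ge1.011\,n-O(\ln n)+\E\sum_{i\le n}\ln\omega(b(x_i)).
\end{equation}
If $H(M)$ is finite, then so is the expectation in (\ref{old}). It cancels when (\ref{old}) and (\ref{new}) are added, leaving $H(M)+H(M')\ge3.011n-O(\ln n)$. Since $0.011\lg(e)/3>0.005$, we have proved:

\begin{theorem}\label{t1}
Let a random half of $2n$ hash values be deleted, in random order. Suppose that the new index and the renumbering of entries are computed from the old index and the deleted values. For all large $n$, the average lengths of the two indexes sum to at least $3n(\lg e+0.005)$ bits.
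\end{theorem}

\section{Pair tests of a prunable index}\label{s3}

A scheme is \emph{prunable} if:
\begin{enumerate}
\item its index is a function of the current set of values;
\item from an index and any set of its cell numbers, one can compute the index of the values in these cells, together with the correspondence between old and new cells.
\end{enumerate}

Denote by $c(x,y)$ the cell of $x$ in the index of $\{x,y\}$. We call it the \emph{test} for this pair. There are countably many tests, and
\begin{equation}\label{rule}
x\in c(x,y),\qquad c(y,x)\textrm{ is the complement of }c(x,y).
\end{equation}
Let $L_n$ be the array of the tests $c(x_i,x_j)$ for $n$ independent values. A prunable index determines this array once we know which cell holds each $x_i$. So its average length $B_n$ satisfies
\begin{equation}\label{order}
B_n\ln2+\ln n!\ge H(L_n).
\end{equation}
Our bound on $H(L_n)$ will use only (\ref{rule}) and countability, on any probability space without atoms.\\

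Let $\nu$ be $\mu$ conditioned on any set of positive measure. The probability that $x$ is separated from a random value by the test $A$ is
$$p_A(x):=\nu\{y:\ c(x,y)=A\}.$$
For the prefix tree and $\nu=\mu$, the test is the first differing bit, and these probabilities are $1/2,1/4,1/8,\dots$. A cheaper scheme would like to concentrate them more. We limit this by a Poisson version of Hansel's argument for covering a complete graph with bipartite graphs \cite{han,ks}.

From every pair of complementary tests select one by an independent fair coin. Take a Poisson number, with mean $T$, of independent points from $\nu$. Call a point $x$ of this sample a winner if $c(x,y)$ is selected for every other point $y$. By (\ref{rule}) there is at most one winner, and an empty sample has none.

For a given $x$, the numbers of other points using the different tests $A$ are independent Poisson variables with means $Tp_A(x)$. These tests all contain $x$, so no two are complementary and their coins are independent. Counting winners in expectation,
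$$T\ \E_{x\sim\nu}\prod_A\frac{1+e^{-Tp_A(x)}}{2}\le1-e^{-T}.$$
Define
$$\psi(y):=\ln\frac{2}{1+e^{-y}},\qquad \ell(y):=\ln\frac{y}{1-e^{-y}} .$$
Taking logarithms and using Jensen's inequality, we obtain:

\begin{lemma}\label{l1}
For every rule (\ref{rule}), every $\nu$ and every $T>0$,
$$\E_{x\sim\nu}\sum_A\psi(Tp_A(x))\ge\ell(T).$$
\end{lemma}

Since $\ell(2y)=\ell(y)+\psi(y)$, we have $\sum_{j\ge1}\psi(T/2^j)=\ell(T)$. The prefix tree thus gives equality for all $T$ at once.

\section{Entropy of a prunable index}\label{s4}

We would like a recurrence for $H(L_n)$, but a general scheme has no root at which to split. Instead we split the values by their tests against one of them, as quicksort does with a pivot.

Take $x_0,\dots,x_m$ independently from $\nu$, let $L$ be their array, and write
$$H(L)=I(L;x_0)+H(L\mid x_0).$$
The sets $C_i=\bigcap_{j\ne i}c(x_i,x_j)$ are determined by $L$ and are pairwise disjoint. Since $x_i\in C_i$, we have $I(L;x_i)\ge-\E\ln\nu(C_i)$. Averaging over $i$ and using symmetry gives $I(L;x_0)\ge\ln(m+1)$.

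Given $x_0$, the tests $c(x_0,x_j)$ are independent, each with entropy $\sum_Ap_A\ln(1/p_A)$, where $p_A=p_A(x_0)$. Given also these tests, the values $x_j$ remain independent. Those with test $A$ are distributed as $\nu$ conditioned on $\{y:c(x_0,y)=A\}$, which we denote by $\nu_A$. The array $L$ contains the arrays of all these groups, and they are conditionally independent, so their entropies add.

Let $N_s$ be a Poisson variable with mean $s$. Denote by $F_\nu(s)$ and $G_\nu(s)$ the averages of $H(L_k)$, for samples from $\nu$, over $k=N_s$ and $k=1+N_s$ respectively. Put $P(s):=\E\ln(1+N_s)$. For $m=N_s$ the group sizes are Poisson with means $sp_A$, so
\begin{align}
G_\nu(s)&\ge P(s)+\E_{x_0}\sum_A\Big(sp_A\ln\frac1{p_A}+F_{\nu_A}(sp_A)\Big),\label{rec}\\
F_\nu(t)&=\int_0^te^{-(t-s)}G_\nu(s)\,ds .\label{int}
\end{align}
The second formula follows by integrating the Poisson weights term by term. All terms are nonnegative, and infinite values are allowed.\\

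We now look for a function lying below every solution of this recurrence. Define
$$v(s):=2\int_4^\infty\psi(Ts)\frac{dT}{T^2},\qquad w(s):=2\int_4^\infty\ell(Ts)\frac{dT}{T^2},$$
$$U(s):=s\ln s+0.39\,s+v(s).$$
Integrating Lemma \ref{l1} gives $\E\sum_Av(sp_A)\ge w(s)$. Put $Q(s):=-\ln s-v'(s)$ and $R(s):=w(s)-v(s)$. We will need the inequality
\begin{equation}\label{num}
P(s)+Q(s)+R(s)\ge1.39\qquad\textrm{for all }s>0 .
\end{equation}

To prove it, let us first bound the three terms. We have $P(0)=0$, $P'(0)=\ln2$ and
$$P''(s)=\E\ln\frac{(N_s+1)(N_s+3)}{(N_s+2)^2}\in[\ln(3/4),0].$$
So $P$ is concave and $P(s)\ge s\ln2-\frac{s^2}{2}\ln\frac43$. Also $P(s)\ge\ln s$ by Jensen's inequality, because $\E[s/(1+N_s)]\le1$.

Differentiating $v$, we get
$$v'(s)=\int_{4s}^\infty\frac{2\,dy}{y(1+e^y)}\le\frac{e^{-4s}}{2s},\qquad Q'(s)=-\frac{\tanh2s}{s}.$$
The classical integral $\int_0^X\frac{\tanh u}{u}du=\ln(4e^\gamma X/\pi)+o(1)$ now gives $Q(0+)=\ln(8/\pi)+\gamma>1.5119$. From $\tanh u\le u-u^3/3+2u^5/15$ it follows that
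$$Q(s)\ge1.5119-2s+\tfrac89s^3-\tfrac{64}{75}s^5 .$$

Finally, $R(s)=2s\int_{4s}^\infty(\ell(y)-\psi(y))y^{-2}dy$, where
$$\ell(y)-\psi(y)=2\ell(y)-\ell(2y)=\ln\Big(\frac y2\coth\frac y2\Big).$$
By the middle form and Frullani's formula, applied to $\ell(y)/y$, the integral from $0$ to $\infty$ equals $\ln2$. The last form lies between $\ln(y/2)$ and $y^2/12$. Hence
$$R(s)\ge2s\ln2-\tfrac23s^2\qquad\textrm{and}\qquad R(s)\ge\tfrac12(1+\ln2s).$$

We can now check (\ref{num}) in three ranges. For $s\le0.6$ its left side is at least
$$1.5119+0.0794s-0.8106s^2+\tfrac89s^3-\tfrac{64}{75}s^5 .$$
This polynomial has second derivative below $-0.4$ for $s\ge0$. Its values at $0$ and $0.6$ exceed $1.393$, so it exceeds $1.393$ between them.

For $s\ge3$ the left side is at least $\frac12(1+\ln6)-e^{-12}/6>1.395$.

For $0.6\le s\le3$, let $C(s):=P(s)-e^{-4s}/(2s)$. Bounding $\ln s$ by its tangent at a point $\tau$, the left side is at least
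$$C(s)+\tfrac12(1+\ln2)-\tfrac12(\ln\tau+s/\tau-1).$$
This function is concave, so it is enough to check the ends of each interval below. The lower bounds on $C$ come from partial sums of the positive series $P(s)=e^{-s}\sum_ks^k\ln(k+1)/k!$.
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
interval&$\tau$&$C$ at the ends, at least&bound at the ends, at least\\\hline
$[0.6,\,0.8]$&$0.7$&$0.294,\ \ 0.449$&$1.3903,\ \ 1.402$\\
$[0.8,\,1.2]$&$1$&$0.449,\ \ 0.661$&$1.395,\ \ 1.407$\\
$[1.2,\,3]$&$1.6$&$0.661,\ \ 1.280$&$1.397,\ \ 1.454$\\\hline
\end{tabular}
\end{center}
This proves (\ref{num}).\\

Let us show that $F_\nu\ge U$ for all $\nu$. Fix $t$, and let $\delta$ be the supremum of $(U(s)-F_\nu(s))/s$ over all $\nu$ and $0<s\le t$. We have $\delta<\infty$, because $U(0+)=0$ and $U'=1.39-Q$ is bounded near $0$.

Suppose that $\delta>0$. Insert $F_{\nu_A}(sp_A)\ge U(sp_A)-\delta sp_A$ into (\ref{rec}). The terms with $\ln p_A$ cancel, and for $s\le t$ we get
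$$G_\nu(s)\ge P(s)+s\ln s+0.39s+w(s)-\delta s\ge U(s)+U'(s)-\delta s .$$
The second step is exactly (\ref{num}). Now (\ref{int}) gives $F_\nu(s)\ge U(s)-\delta s(1-e^{-t})$. So $\delta\le\delta(1-e^{-t})$, a contradiction. In particular,
$$F_\mu(t)\ge t\ln t+0.39\,t .$$

It remains to return to a fixed $n\ge2$. For $k\le n$ we have $H(L_k)\le H(L_n)$, and for all $k$ we have $H(L_k)\le k^2H(L_2)\le k^2H(L_n)$. With $t=n-n^{2/3}$, the Poisson tail bound gives $F_\mu(t)\le(1+O(n^{-2}))H(L_n)$. Therefore
\begin{equation}\label{main}
H(L_n)\ge\ln n!+1.39\,n-O(n^{2/3}\ln n),
\end{equation}
with an absolute constant in the last term. Since $1.39\lg e>2.005$, combining this with (\ref{order}) proves:

\begin{theorem}\label{t2}
There is an absolute constant $n_0$ such that, for every prunable scheme and every $n\ge n_0$, the index of $n$ random hash values has average length at least $2n$ bits.
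\end{theorem}

History matters here only through the order of deletions. Start from any index of a fixed database $V$ with $|V|\ge n^4$, however it was built. Suppose that entries are removed by number, and that the result depends only on which elements remain. Then, for large $n$, the index of a random $n$-element subset also has average length at least $2n$ bits.

To see this, define a rule on $V\times\Omega$. For different first coordinates use their two-element index, and for equal ones use the first differing bit of the second coordinate. A sample of size $n$ has a repeated first coordinate with probability at most $n^2/|V|$, and in that case its array has entropy $O(n\ln|V|+n^2)$. So (\ref{order}) holds up to $O(1)$, and (\ref{main}) applies.

\section{General prefix trees and their asymptotic cost}\label{s5}

When there is a root at which to split, we can find the exact constant.

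A \emph{test tree} is an infinite rooted tree, chosen independently of the values. Each node carries a function from $\Omega$ to a finite set, called its test, whose outcomes label the edges to its children. We require that two random values are almost surely separated at some node. Different nodes may carry the same test.

The \emph{pruned tree} of a set keeps only the nodes at which this set branches, with their tests and the outcomes that occur. It has one leaf per value. Nothing is kept about skipped nodes, and equal tests are not distinguished by their place in the test tree. A lookup meeting an absent outcome follows the first edge. We consider any prefix code from which the pruned tree can be recovered, and again denote its average length by $B_n$. Duda's reduced tree is the case in which every node tests the next bit.\\

For a node $u$ of positive measure, take $k$ independent values conditioned on reaching $u$. Let $L$ be their pruned tree with leaves labelled $1,\dots,k$, and let $F_u(t)$ be the average of $H(L)$ over $k=N_t$. Let $Y$ be the vector of their outcomes at $u$, and let $p_a$ be the positive probabilities of the outcomes $a$. We have
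$$H(L)=H(Y)-H(Y\mid L)+H(L\mid Y).$$
Given $Y$, the tree $L$ consists of independent pruned trees for the children $ua$.

The tree $L$ also tells whether the values branch at $u$. If they do not, the test of $u$ is constant on them, so it cannot be the root test of $L$. If they do, $L$ reveals $Y$. In the first case $Y=(a,\dots,a)$, and coding $a$ with probabilities $p_a$ shows that
$$H(Y\mid L)\le\sum_ap_a^k\ln\frac1{p_a}\qquad\textrm{for }k\ge1 .$$
Averaging over $k$, with $q_a=1-p_a$,
\begin{equation}\label{tree}
F_u(t)\ge\sum_a\big(tp_a-e^{-q_at}+e^{-t}\big)\ln\frac1{p_a}+\sum_aF_{ua}(tp_a).
\end{equation}

As usual for digital trees \cite{knuth}, we apply the Mellin transform. For $0<\epsilon\le1/2$ put $J_u:=\int_0^\infty F_u(t)t^{-2-\epsilon}dt$ and
$$\Gamma_\epsilon:=\int_0^\infty\frac{e^{-t}-1+t}{t^{2+\epsilon}}\,dt=\Gamma(-1-\epsilon)=\frac1\epsilon+\gamma-1+O(\epsilon).$$
Then (\ref{tree}) becomes
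\begin{equation}\label{mel}
J_u\ge\Gamma_\epsilon\sum_a(1-q_a^{1+\epsilon})\ln\frac1{p_a}+\sum_ap_a^{1+\epsilon}J_{ua}.
\end{equation}

We will bound the first sum uniformly over all splits. For $0<p<1$ and $q=1-p$, define
$$d(p):=p-p^{1+\epsilon},\qquad r(p):=\frac12\ln\frac1p+\frac qp\ln\frac1q=\frac12\ln\frac1p+1-\sum_{k\ge1}\frac{p^k}{k(k+1)} .$$
Using $y/(1-e^{-y})\ge1+y/2$, $\ 1-e^{-y}\ge y-y^2/2$ and $q\ln^2q\le p^2$, we get
\begin{equation}\label{term}
(1-q^{1+\epsilon})\ln\frac1p=d(p)\,\frac{\ln(1/p)}{1-p^\epsilon}\Big(1+\frac{q(1-q^\epsilon)}p\Big)\ge d(p)\Big(\frac1\epsilon+r(p)-\frac\epsilon2\Big).
\end{equation}
The function $r$ is decreasing, with $r(1/2)=\frac32\ln2$. We claim that
\begin{equation}\label{half}
\sum_ad(p_a)\big(r(p_a)-r(1/2)\big)\ge0 .
\end{equation}
This is clear if all $p_a\le1/2$. Otherwise let one of them be $p\in(1/2,1)$. The others have $r(p_a)\ge r(q)$, and their weights $d(p_a)$ sum to at least $d(q)$. Moreover $d(q)\ge d(p)$, because $d(1-p)-d(p)$ is concave on $[1/2,1]$ and vanishes at both ends. So it is enough that $r(p)+r(q)\ge2r(1/2)$. This follows from
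\begin{align*}
\frac{d}{dp}\big(r(p)+r(1-p)\big)&=\frac{p-q}{2pq}-\sum_{k\ge2}\frac{p^{k-1}-q^{k-1}}{k+1}\\
&\ge\frac{p-q}{2pq}-\frac13\Big(\frac1q-\frac1p\Big)=\frac{p-q}{6pq}\ge0 .
\end{align*}

Put $K:=\Gamma_\epsilon(1/\epsilon+\frac32\ln2-\epsilon/2)$. By (\ref{mel}), (\ref{term}) and (\ref{half}),
$$J_u\ge K\Big(1-\sum_ap_a^{1+\epsilon}\Big)+\sum_ap_a^{1+\epsilon}J_{ua}.$$
This also holds for a node with a single outcome. Iterating to depth $h$ gives $J_{\rm root}\ge K(1-\sum_u\mu(u)^{1+\epsilon})$, where the sum runs over the nodes at that depth and $\mu(u)$ is the probability of reaching $u$. Two values are almost surely separated, so the largest $\mu(u)$ tends to $0$, and so does the sum. Hence
\begin{equation}\label{root}
J_{\rm root}\ge\frac1{\epsilon^2}+\frac{\gamma-1+\frac32\ln2}{\epsilon}-O(1).
\end{equation}

On the other hand, $J_{\rm root}$ is the sum over $n\ge2$ of the entropies of the labelled trees, with weights $\Gamma(n-1-\epsilon)/n!=n^{-2-\epsilon}(1+O(1/n))$. Each entropy is at most $B_n\ln2+\ln n!$. By Stirling's formula, the terms $\ln n!$ contribute $\epsilon^{-2}-\epsilon^{-1}+O(1)$. Subtracting them from (\ref{root}), we get
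\begin{equation}\label{mean}
\liminf_{\epsilon\to0}\ \sum_{n\ge2}\frac{\epsilon}{n^{1+\epsilon}}\cdot\frac{B_n}{n}\ \ge\ \frac32+\gamma\lg e .
\end{equation}
The factors $1+O(1/n)$ do not matter here: either $\sum B_n/n^3$ is finite, or the sums in (\ref{mean}) are infinite.

The weights $\epsilon/n^{1+\epsilon}$ sum to $1+O(\epsilon)$ and spread over ever longer ranges of $\lg n$. We call the left side of (\ref{mean}) the \emph{mean cost}. This averaging removes the small oscillations in $\lg n$ observed in \cite{duda}.

For the reduced prefix tree, (\ref{tree}) is an equality, because a skipped direction is a fair bit independent of $L$. All $J_u$ are equal, and they are finite since the entropies are $O(n\ln n)$. So
$$J_{\rm root}=\Gamma_\epsilon\,\frac{2-2^{-\epsilon}}{1-2^{-\epsilon}}\,\ln2=\Gamma_\epsilon\Big(\frac1\epsilon+\frac32\ln2+O(\epsilon)\Big).$$
The labels carry exactly $\ln n!$ nats, and the unlabelled tree can be coded within one bit of its entropy. This gives equality in (\ref{mean}), and we have proved:

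\begin{theorem}\label{t3}
For every test tree and every prefix code for its pruned trees, the mean cost is at least $3/2+\gamma\lg e\approx2.33275$ bits per element. In particular $\limsup B_n/n$ is at least this constant. The reduced binary prefix tree attains this mean cost.
\end{theorem}

\section{Comparison with known bounds}

The static bound $\lg e$ is due to Mehlhorn \cite{meh} and to Fredman and Koml\'os \cite{fk}. Hajek \cite{haj} studied the corresponding information for partitions separating Poisson points. The bound can be approached efficiently, both in theory \cite{ht} and in practice \cite{cons}. Theorem \ref{t1} shows that no such construction can stay at $\lg e+o(1)$ bits per element under deletions which track the renumbering, unless it consults the remaining elements. Entropy-coded tries were used as indexes already in \cite{silt}.

The lower bounds for dynamic retrieval and perfect hashing in \cite{mpp,dmpp} concern insertions made without access to the old elements. They do not apply here, since our insertions may read the whole database.

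The closest results in spirit concern filters. Lovett and Porat \cite{lp} and Kuszmaul and Walzer \cite{kw} separated dynamic filters from static ones; see also \cite{csy}. Section \ref{s2} follows their general plan of comparing the states before and after a batch of updates. Kuszmaul, Liang and Zhou \cite{klz} proved that fingerprint filters are optimal for vanishing error rates. Hu, Kuszmaul, Liang and Zhou \cite{hklz} proved that attaching long updatable values to a \emph{fixed} set costs $\lg e$ extra bits per element. In the last two works $\lg e$ is the price of updates. For an index it is already the static price, and our bounds lie above it.

\section{Conclusions}

The gap between a prefix tree and a minimal perfect hash function is largely the price of being prunable. At least $0.55$ of its $0.89$ bits per element must be paid by every prunable scheme. Among pruned decision trees, no choice of tests, biases or arities saves anything in the mean.

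Two questions remain open. The first is whether $2.33275$ is the optimal mean cost for all prunable schemes. Lemma \ref{l1} is exact for the prefix tree, but the bound $I(L;x_0)\ge\ln(m+1)$ and the choice of $U$ are not. The second is how much can be gained from dependence on history or from knowing the deleted values. For such schemes we have only the small gap of Theorem \ref{t1}, whose constant we have not optimized.

\begin{table}[ht]
\caption{Cost of distinguishability in bits per element. The upper bound $2.33275$ is the mean cost of the reduced prefix tree.}\label{tb}
\centering
\begin{tabular}{|l|c|c|l|}\hline
scheme&lower&upper&lower bound holds\\\hline\hline
static \cite{meh,fk}&$\lg e$&$\lg e$&asymptotically\\
with deletions (Thm.~\ref{t1})&$\lg e+0.005$&$2.33275$&at $n$ or $2n$, for large $n$\\
prunable (Thm.~\ref{t2})&$2$&$2.33275$&for every large $n$\\
pruned test tree (Thm.~\ref{t3})&$2.33275$&$2.33275$&for the mean cost\\\hline
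\end{tabular}
\end{table}

\end{document}
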